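# The Optimal Deterministic Competitive Ratio for Minimizing Age of Information plus Transmission Cost under Arbitrary Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node receives updates at arbitrary times and can deliver any of them to a monitor, instantly and reliably, at a fixed price. The objective is the long-run average of the age of information (AoI) plus the transmission cost. We determine the best competitive ratio of a deterministic causal policy. It is a constant $r^*=1.213\ldots$, defined by an explicit recursion. It is attained by a threshold policy that uses no arrival statistics and never stores an update, while the matching lower bound also covers policies that store updates and send them later. The guarantee holds on every sample path, so it applies to every stochastic arrival model, without independence or moment assumptions. We also show that randomization strictly helps when the arrivals do not react to the policy. In that case the best ratio lies between $18/17$ and $1.18$.

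## I. Introduction

The age of information [2] at a monitor is the time since the newest update it holds was generated. Keeping it small takes frequent transmissions, and each transmission uses energy. When the node does not control the times at which updates appear, every update poses a choice. Sending it is wasteful if a fresher one is about to come, and skipping it is expensive if a long silence follows.

Saurav and Vaze [1] studied this tradeoff for i.i.d. inter-generation times. They solved the Poisson case and identified an obstacle for other distributions: silence is informative, so it may pay to hold an update and decide later. For those distributions they proved a guarantee, relative to the offline optimum, that deteriorates with the variance.

We ask what a node must lose if it knows nothing about the arrivals, and whether holding updates reduces that loss. For deterministic policies we answer both questions exactly. The worst-case loss is between 21.3% and 21.4%, and holding updates does not reduce it.

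### A. Related Work

*1) Stochastic arrivals:* For Poisson arrivals, [1] shows that a threshold policy is the best causal policy and is within a factor $\sqrt2$ of the offline optimum. For i.i.d. inter-generation times $X$ with known mean, it gives a randomized policy with ratio at most $\max\{2,\,1+\mathrm{Var}(X)/\mathbb E[X]^2\}$. A threshold is also optimal for slotted Bernoulli arrivals without a buffer [3]. The variance reappears in the guarantee of [4] for multiple sources with service times, where its removal is posed as an open question. We treat only the model of [1].

*2) Arbitrary inputs:* Give each update a weight equal to the time since the previous update. The problem then becomes weighted TCP acknowledgment, plus a term that no policy can affect. The ratios $2$ for deterministic policies [5] and $e/(e-1)$ for randomized policies [6] therefore carry over. To our knowledge these were the best bounds valid for all inputs. The TCP lower bounds do not carry over, because they ignore the extra term and the link between weights and times.

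Tseng and Hsu [7] introduced the connection between AoI and TCP acknowledgment for a slotted ON/OFF channel. They obtained a randomized ratio tending to $e/(e-1)$ for large transmission cost. Liu et al. [8] gave a deterministic $3$-competitive policy for that channel. Hsu and Tseng [9] found the asymptotically optimal ratio against an adversary that also chooses the horizon, the age increments and the prices. The ratios in [7]–[9] are stated without an additive constant, whereas we study the long-run average, as in [1]. Arbitrary inputs with packet sizes or distortion are considered in [10], [11].

### B. Our Contributions

- We prove that the optimal deterministic competitive ratio is exactly $r^*=1.213\ldots$ (Theorem 1). The optimal policy steps through a fixed sequence of thresholds and restarts the sequence after each long silence. Its guarantee holds for every input, so it improves both ratios of [1] without any knowledge of the distribution.
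- For the slotted ON/OFF channel of [7], [8] with cost $c\ge1$, the same policy has long-run ratio below $4/3$. The optimal deterministic long-run ratio tends to $r^*$ as $c\to\infty$ (Corollary 1).
- For inputs fixed in advance, a uniformly random threshold is $1.18$-competitive, and no randomized policy beats $18/17$ (Theorems 4 and 5). We do not determine the exact randomized ratio.

Two general ideas are borrowed. Locating an optimal ratio as the point where a tight recursion breaks down is standard in doubling problems [12]. Drawing a threshold at random is standard in rent-or-buy problems [6].

## II. System Model

An *input* $\omega$ is a finite or infinite sequence of generation times $0=t_0<t_1<\cdots$, with finitely many in each bounded interval. The update (or *packet*) generated at time $0$ is already at the monitor. At any time the node may transmit any packet generated so far, and it is delivered at once. The age is $\Delta(t)=t-\lambda(t)$, where $\lambda(t)$ is the largest generation time delivered by time $t$.

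As in [1], a transmission costs $c$ and has weight $\rho$, and we assume $\rho c>0$. If $R(t)$ transmissions occur by time $t$, the total cost is $\rho cR(t)+\int_0^t\Delta$. We measure time in units of $\sqrt{2\rho c}$ and cost in units of $\rho c$. The cost of a policy $\pi$ is then
$$J_\pi(t)=R(t)+2\int_0^t\Delta(v)\,dv. \tag{1}$$

A *frame* is the interval between consecutive generation times. A *cycle* is the interval between the generation times of consecutively transmitted packets. If packets are sent when they are generated, a cycle of length $T$ costs $1+T^2$.

A policy is *causal* if its transmissions in $[0,t]$ depend only on the generation times in $[0,t]$ and, if it is randomized, on its own random choices. An *offline* policy knows $\omega$. Let $\mathrm{OPT}(t)$ be the least value of (1) over offline policies. An offline policy loses nothing by sending each chosen packet at its generation time, and we assume that it does so.

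**Definition 1.** Let $\Gamma_\pi(\omega)=\limsup_{t\to\infty}\mathbb E[J_\pi(t)]/t$, and let $\Gamma_{\rm OFF}(\omega)$ be its infimum over offline policies. The competitive ratio of $\pi$ is
$$CR_\pi=\sup\{\Gamma_\pi(\omega)/\Gamma_{\rm OFF}(\omega):\ \Gamma_{\rm OFF}(\omega)<\infty\}.$$

**Remark 1.** Our upper bounds have the form $\mathbb E[J_\pi(t)]\le r\,\mathrm{OPT}(t)+4$ for all $\omega$ and $t$. This implies $CR_\pi\le r$. It can also be averaged over any random input that is independent of the policy's choices.

## III. Deterministic Policies

For $D\ge0$ define
$$G(D)=\min_{m\ge1}\Big(m+\frac{D^2}{m}\Big),\qquad b(D)=G(D)-2D=\min_{m\ge1}\frac{(D-m)^2}{m},$$
where $m$ is an integer. Thus $G(D)$ is the cheapest way to divide a length $D$ into cycles when packets are always available.

**Lemma 1.**

(i) $G(D)-D^2$ is concave.

(ii) If $m\ge2$ attains $G(D)$, then $D/m\ge1/\sqrt2$. The slope of $G$ is at least $\sqrt2$ on $[1,\infty)$.

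(iii) $0\le b\le1$. Moreover, $b(D)\le0.102$ for $D\ge1.584$, and $b(D)\le1/12$ for $D\ge2.5$.

*Proof:* In (i) we have a minimum of concave functions. The integer $m$ is optimal exactly when $m(m-1)\le D^2\le m(m+1)$, which gives (ii). For $D\ge2.5$, choose $m\ge3$ within $1/2$ of $D$. On $[1.584,2.5]$ the maximum of $b$ is $b(\sqrt6)=5-2\sqrt6<0.102$. For smaller $D$, take $m=1$. ∎

The following input suggests the right thresholds. Suppose a policy sends the first packet of a burst of very closely spaced packets, and then transmits at intervals $\theta_1,\theta_2,\ldots$. Let $D_k=\theta_1+\dots+\theta_k$, with $D_0=0$. The burst stops just before time $D_k$ and is followed by a silence of length $L$.

The policy pays $\sum_{i\le k}(1+\theta_i^2)+2\theta_kL+L^2$. An offline policy that transmits at both ends of the burst pays $1+G(D_k)+L^2$. For a target ratio $r$, write $x=r-1$ throughout. The most damaging silence is $L=\theta_k/x$. Meeting the target therefore requires $f_k(\theta_k)\le0$, where
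$$f_k(\theta)=\sum_{i<k}(1+\theta_i^2)+1+\theta^2+\frac{\theta^2}{x}-r\big(1+G(D_{k-1}+\theta)\big). \tag{2}$$

**Definition 2.** For $r\in I=[1.213,\,1.214]$, define recursively
$$\theta_k=\theta_k(r)=\min\{\theta\ge1/2:\ f_k(\theta)\ge0\},\qquad k\ge1.$$
Call $r$ *feasible* if $\theta_k>1/2$ for every $k$.

We will use the notation
$$g(\theta)=2r\theta-1-\theta^2,\qquad u_k=r+\sum_{i=1}^kg(\theta_i).$$
For $k\ge1$, the *slack* after $k$ steps is
$$\sigma_k=r\big(1+G(D_k)\big)-\sum_{i=1}^k(1+\theta_i^2)=u_k+r\,b(D_k).$$
Since $f_k(\theta_k)=\theta_k^2/x-\sigma_k$, we always have
$$\sigma_k\le\theta_k^2/x. \tag{3}$$

**Lemma 2.** There is a smallest feasible value $r^*\in I$, and $1.213<r^*<1.214$. Furthermore:

(i) If $r=r^*$, then (3) is an equality for every $k$.

(ii) If $r\in I$ is infeasible, then $\sigma_k\to-\infty$.

(iii) In both cases, $\theta_k\le0.566$ for all $k$, $\theta_1\ge0.564$, and $\theta_2,\theta_3\ge0.51$.

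*Proof:* See Appendix A. ∎

**Theorem 1.** The minimum of $CR_\pi$ over all deterministic causal policies is $r^*$. It is attained by a policy that sends each packet either at its generation time or not at all.

This follows from Theorems 2 and 3. The first shows that no input is worse than the bursts described above. The second shows that no policy can escape those bursts by storing packets.

### A. A Threshold Policy with Resets

> **Algorithm 1** (policy $\pi^*$, with $\theta_k=\theta_k(r^*)$).
> Set $k\leftarrow1$. When a packet is generated:
> 1. If the previous packet was generated at least $1.2$ time units earlier, transmit the new packet and set $k\leftarrow1$.
> 2. Otherwise, if the age is at least $\theta_k$, transmit it and set $k\leftarrow k+1$.
> 3. Otherwise, discard it.

**Theorem 2.** For every input and every $t$, we have $J_{\pi^*}(t)\le r^*\,\mathrm{OPT}(t)+4$.

*Proof:* Put $r=r^*$. Delete the packets generated after $t$. If necessary, extend the horizon to $1.2$ time units after the last packet. This does not decrease the cost of $\pi^*$. It increases OPT by at most $1+1.2^2=2.44$, since the offline policy may send the last packet. Charge both policies for a transmission at time $0$. We prove that the modified costs have ratio at most $r$, which suffices because $3.44r-1<4$.

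Call a frame of length at least $1.2$ a *silence*. The interval after the last packet also counts as one. Time then splits into *phases*. Phase $p$ consists of a closed interval $B_p$ of length $D\ge0$, which begins and ends with a packet and contains only shorter frames, followed by a silence $S_p$ of length $L$.

*Step 1: the offline cost of a phase.* The offline age cost is twice the area of the set of pairs $v<v'$ with no transmission in $[v,v']$. (This is a continuous version of the accounting in [7].) Assign to phase $p$ the transmissions in $B_p$ and the pairs in
$$B_p\times B_p,\quad B_p\times S_p,\quad S_p\times S_p,\quad S_{p-1}\times B_p,\quad S_{p-1}\times S_p.$$
Nothing is assigned twice.

Suppose there are $m+1$ transmissions in $B_p$, and the first and last are $T$ apart. The remaining length $D-T$ of $B_p$ adjoins silences. So the phase is assigned at least
$$1+m+T^2/m+2.4(D-T)+L^2,$$
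where $T=0$ and the term $T^2/m$ is absent if $m=0$. If there is no transmission in $B_p$, then $p$ is not the first phase, and it is assigned at least $2(1.2)^2+2.4D+L^2$.

Minimizing over $T$, we find that every phase is assigned at least $1+H(D)+L^2$, where $H=\min_{m\ge0}h_m$ and
$$h_m(D)=\begin{cases}m+D^2/m,&D<1.2m,\\ 2D+0.4(D-1.1m),&D\ge1.2m.\end{cases}$$

*Step 2: properties of $H$.* We have $2D\le H(D)\le G(D)$. Each $h_m$ is continuously differentiable with second derivative at most $2$, so $H(D)-D^2$ is concave. A linear branch has slope $2.4$, and a quadratic branch that attains $H$ also attains $G$. Hence $H$ has slope at least $\sqrt2$ on $[1,\infty)$.

By Lemma 2(iii),
$$D_2\in[1.074,1.132],\qquad D_3,D_4\in[1.584,2.264],\qquad D_k\ge2.584\ \ (k\ge5).$$
Consequently,
$$b(D_k)\le0.087\quad\text{and}\quad r\,b(D_k)\le0.106\qquad(k\ge2). \tag{4}$$

We claim that $H(D_k)=G(D_k)$ for all $k\ge1$. It suffices to check that $0.4(D_k-1.1m)\ge b(D_k)$ whenever $D_k\ge1.2m$. For $k=1$ only $m=0$ occurs, and $0.4\theta_1>0.22>(1-\theta_1)^2$. For $k\ge2$ we have $D_k-1.1m\ge0.3$. This is immediate for $m\ge3$ and follows from the ranges above for $m\le2$. The claim now follows from (4).

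*Step 3: the cost of $\pi^*$ in a phase.* The policy sends the first packet of $B_p$. It then completes $k-1\ge0$ cycles within $B_p$, of lengths $\theta_i+e_i$ with $0\le e_i<1.2$. Its age at the end of $B_p$ is some $a\in[0,\theta_k)$. Put $e=\sum_{i<k}e_i$, so that $D=D_{k-1}+e+a$, and put
$$V=\sum_{i<k}e_i(2\theta_i+e_i)\le e\,\big(1.132+\min\{e,1.2\}\big). \tag{5}$$
The phase costs $\sum_{i<k}(1+\theta_i^2)+V+1+(a+L)^2$.

Since $(a+L)^2\le(1+1/x)a^2+rL^2$, it remains to show that
$$\Phi(a):=\sum_{i<k}(1+\theta_i^2)+V+1+\Big(1+\frac1x\Big)a^2-r\big(1+H(D_{k-1}+e+a)\big)\le0.$$
By Step 2 and $1+1/x>r$, the function $\Phi$ is convex. So we need only check $a=0$ and $a=\theta_k$.

For $a=0$, the bounds $H(D)\ge2D$ and $V\le2re$ give $\Phi(0)\le1-u_{k-1}$. Here $u_0=r$ and $u_1=r+g(\theta_1)>r$. For $j\ge2$, Lemma 2(i) and (4) give $u_j\ge0.25/0.214-0.106>1$. Thus $\Phi(0)\le0$.

For $a=\theta_k$, the equalities $f_k(\theta_k)=0$ and $H(D_k)=G(D_k)$ give
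$$\Phi(\theta_k)=V-r\big(H(D_k+e)-H(D_k)\big).$$
If $k=1$, then $e=V=0$ and we are done. Let $k\ge2$. If $e\le0.58$, then $V\le1.712e\le\sqrt2\,re$, and the slope bound gives $\Phi(\theta_k)\le0$. If $e>0.58$, then $H(D)\ge2D$, (4) and (5) give
$$\Phi(\theta_k)\le0.106-e\,\big(1.294-\min\{e,1.2\}\big)\le0.106-1.2\cdot0.094<0.$$
Summing over phases completes the proof. ∎

### B. A Matching Lower Bound

A policy with a buffer can try to use a large threshold, and send its stored packet when the burst appears to have ended. The adversary below defeats this by pausing whenever the age reaches $\theta_k$. If the policy reacts quickly, the burst resumes, and the pause has hurt the policy more than the offline schedule. If the policy reacts slowly, it has already paid enough.

**Theorem 3.** Every deterministic causal policy $\pi$ has $CR_\pi\ge r^*$.

*Proof:* Fix $r\in[1.213,r^*)$ and let $\theta_k=\theta_k(r)$. By Lemma 2(ii), choose $K\ge2$ with $\sigma_K\le0$. Set $\theta_0=0.51$ and $\sigma_0=r$. Since $0.51^2/0.214>1.214$, inequality (3) also holds for $k=0$.

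Fix $\varepsilon\in(0,0.1]$. All packets will be generated on the grid $\varepsilon\mathbb Z$, and $\lceil\cdot\rceil$ denotes rounding up to this grid. Constants in $O(\cdot)$ depend only on $r$.

We may assume that $\pi$ transmits only at grid points and always sends the newest packet. Indeed, its transmissions in $[j\varepsilon,(j+1)\varepsilon)$ are determined by the input up to $j\varepsilon$. Replacing them by one transmission of the newest packet at $j\varepsilon$ does not increase the long-run cost.

*Step 1: the input.* The *lag* of a packet is the age at its generation time, before any transmission at that time. The input consists of phases, the first of which starts at $\lceil0.51\rceil$. Each phase starts with a packet that follows at least $0.51$ time units without packets. A phase runs through stages $k=0,1,\ldots$, up to at most $K$.

In stage $k$, the adversary generates a packet at every grid point until either $\pi$ transmits or a packet of lag at least $\theta_k$ has been generated. Let $s_k$ and $d_k$ be the generation time and the lag of the last packet of the stage. The adversary then pauses. Let $s_k+w_k$ be the first time at or after $s_k$ at which $\pi$ would transmit if the pause continued, with $w_k=\infty$ allowed.

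- **(a)** If $w_k\ge\lceil\theta_k/x\rceil$, the next phase starts at $s_k+L$, where $L=\lceil\theta_k/x\rceil$.
- **(b)** Otherwise, if $w_k\ge1/2$ or $k=K$, the next phase starts at $s_k+L$, where $L=\lceil\max\{w_k+\varepsilon,\,0.51\}\rceil$.
- **(c)** Otherwise, stage $k+1$ starts at $s_k+w_k+\varepsilon$.

Stage $0$ contains just the first packet of the phase. For $k\ge1$ we have $d_k=s_k-s_{k-1}$, and the first packet of stage $k$ has lag $w_{k-1}+\varepsilon<1/2+\varepsilon$. Hence
$$d_k<\theta_k+\varepsilon\quad(k\ge1),\qquad\qquad w_k>0\ \Rightarrow\ d_k\ge\theta_k\quad(k\ge0). \tag{6}$$

*Step 2: the two costs.* Consider a phase that ends in stage $k$. Holding the packet generated at $s_i$ for time $w_i$ adds $2d_iw_i$ to (1). So the cost $P$ of $\pi$ in the phase satisfies
$$P\ge\sum_{i=1}^k(1+d_i^2)+2\sum_{i=0}^{k-1}d_iw_i+L^2+Z, \tag{7}$$
where $Z=2d_kL$ in case (a) and $Z=1+2d_kw_k$ in case (b).

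If $k=0$, the offline schedule sends the single packet and pays $Q=1+L^2$.

If $k\ge1$, let $D=s_k-s_0$ and let $m$ attain $G(D)$. For $j=0,\ldots,m$, the offline schedule sends the packet of the phase nearest to $s_0+jD/m$. Let $\delta_j$ be its displacement from that point, so $\delta_0=\delta_m=0$. Every frame in $[s_0,s_k]$ has length $\varepsilon$, or length $w_i+\varepsilon<0.6$ for a pause $i<k$. By Lemma 1(ii), each frame contains at most one interior point $s_0+jD/m$. Therefore
$$\sum_{j=1}^m\Big(\frac Dm+\delta_j-\delta_{j-1}\Big)^2\le\frac{D^2}m+4\sum_j\delta_j^2\le\frac{D^2}m+\sum_{i=0}^{k-1}w_i^2+O(\varepsilon).$$
The offline cost of the phase thus satisfies
$$Q\le1+G(D)+\sum_{i=0}^{k-1}w_i^2+L^2+O(\varepsilon). \tag{8}$$
For $i<k$ we have $w_i<1/2$, so (6) gives
$$rw_i^2\le w_i\le2d_iw_i. \tag{9}$$

*Step 3: early transmissions do not help.* We claim that, for $k\ge1$,
$$\sum_{i=1}^k(1+d_i^2)-r\big(1+G(D)\big)\ge-\sigma_k-O(\varepsilon). \tag{10}$$
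By (6), we may assume $d_i\le\theta_i$ at a cost of $O(\varepsilon)$. For $k=1$, the left side is $1-2r-xd_1^2$, which is smallest at $d_1=\theta_1$.

For $k\ge2$, put $\eta=D_k-D$. Then $\sum_i(\theta_i^2-d_i^2)\le1.132\eta$. Also $G(D_k)-G(D)\ge\eta$. This holds because $D_k\ge1$, the slope of $G$ exceeds $1$ on $[1,\infty)$, and $G(1)-G(y)=1-y^2\ge1-y$ on $[0,1]$. Since $r>1.132$, (10) follows.

Combining (7)–(10), or computing directly when $k=0$, we obtain
$$P-rQ\ge Z-xL^2-\sigma_k-O(\varepsilon). \tag{11}$$

*Step 4: every ending uses up the slack.* In case (a), (6) and (3) give
$$Z-xL^2\ge2\theta_kL-xL^2\ge\theta_k^2/x-O(\varepsilon)\ge\sigma_k-O(\varepsilon).$$

In case (b), we have $w_k\le\theta_k/x$ and $Z-xL^2\ge\psi(w_k)-O(\varepsilon)$, where
$$\psi(w)=1+2\theta_kw-x\max\{w,0.51\}^2.$$
This function is nondecreasing on $[0,\theta_k/x]$. If $k=K$, then $\psi(w_k)\ge\psi(0)>0\ge\sigma_K$. Otherwise $w_k\ge1/2$, and
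$$\psi(w_k)\ge\psi(1/2)\ge0.944+\theta_k\ge\theta_k^2/x\ge\sigma_k.$$
Here we used $\theta^2/0.213-\theta\le0.939$ on $[0.5,0.566]$.

So (11) gives $P\ge rQ-O(\varepsilon)$ in every phase. Since $Q\ge1$, this means $P\ge(r-O(\varepsilon))Q$. Each phase lasts at least $0.51$ and has bounded length and bounded offline cost. Hence the offline schedule has finite average cost, and $CR_\pi\ge r-O(\varepsilon)$. Let $\varepsilon\to0$ and then $r\uparrow r^*$. ∎

**Remark 2.** The adversary decides whether to generate a packet at a grid point using only earlier transmissions. The lower bound therefore also holds, on each sample path, for a randomized policy when the arrivals may react to its transmissions.

### C. Slotted ON/OFF Channels

In the model of [7], [8] with linear age, the node can send a fresh update at cost $c$ in any slot that it observes to be ON. The age is then $0$, and in every other slot it grows by $1$. The cost $C$ over $n$ slots is the sum of the ages and the transmission costs.

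**Corollary 1.** Let $c\ge1$ and apply Algorithm 1 with $\rho=1$, treating ON slots as generation times. For every channel sequence and horizon,
$$C_{\pi^*}\le\Big(r^*+\frac{r^*-1}{\sqrt{8c}-1}\Big)C_{\rm OPT}+5c,$$
and the factor is less than $4/3$. The optimal deterministic long-run ratio tends to $r^*$ as $c\to\infty$.

*Proof:* Put $t=(n+1)/\sqrt{2c}$. Every schedule satisfies $C=cJ(t)-(n+1)/2$. Theorem 2 gives
$$C_{\pi^*}\le r^*C_{\rm OPT}+(r^*-1)(n+1)/2+4c.$$
Since $1+T^2\ge2T$, we have $\mathrm{OPT}(t)\ge2t-1$. This gives $(n+1)/2\le(C_{\rm OPT}+c)/(\sqrt{8c}-1)$ and proves the upper bound.

For the lower bound, use the input of Theorem 3 with $\varepsilon=1/\sqrt{2c}$. Subtracting $(n+1)/2$ from both costs can only increase their ratio. ∎

## IV. Randomized Policies

The adversary of Theorem 3 needs to know the current age. When the input is fixed in advance, a random threshold hides it.

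> **Algorithm 2** (independent thresholds).
> At time $0$ and after each transmission, draw a new independent threshold $\Theta$. Transmit a newly generated packet if the age is at least $\Theta$, and discard it otherwise.

**Theorem 4.** For every fixed input and every $t$, Algorithm 2 satisfies $\mathbb E[J(t)]\le r\,\mathrm{OPT}(t)+4$ in each of the following cases:

(i) $\Theta$ is the constant $0.52$, and $r=1.222$.

(ii) $\Theta$ is uniform on $[0.376,\,0.752]$, and $r=1.18$.

*Proof:* We bound the offline cost by a sum over frames, and charge each overshoot of the threshold to the frame in which it occurs. See Appendix B. ∎

Part (i) shows that a single threshold, $0.52\sqrt{2\rho c}$ in the original units, has a ratio within $0.01$ of $r^*$. Part (ii) is strictly better than any deterministic policy can guarantee. Some loss remains even with randomization.

**Theorem 5.** Every randomized causal policy $\pi$ has $CR_\pi\ge18/17$.

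*Proof:* See Appendix C. ∎

## V. Numerical Results

We evaluate Definition 2 at the two endpoints of $I$, as needed in Appendix A. If $m$ attains $G(D_{k-1}+\theta)$, the equation $f_k(\theta)=0$ is the quadratic
$$\Big(1+\frac1x-\frac rm\Big)\theta^2-\frac{2rD_{k-1}}m\,\theta=u_{k-1}-1+\frac{r(m-D_{k-1})^2}m.$$
In every row below, $m$ is $k/2$ rounded up. Entries are rounded for display.

| $k$ | $\theta_k$ at $1.213$ | $u_k$ at $1.213$ | $\theta_k$ at $1.214$ | $u_k$ at $1.214$ |
|---|---|---|---|---|
| 1 | 0.5641 | 1.2633 | 0.5659 | 1.2678 |
| 2 | 0.5180 | 1.2516 | 0.5216 | 1.2622 |
| 3 | 0.5370 | 1.2661 | 0.5408 | 1.2828 |
| 4 | 0.5198 | 1.2569 | 0.5274 | 1.2852 |
| 5 | 0.5267 | 1.2573 | 0.5348 | 1.2977 |
| 6 | 0.5179 | 1.2455 | | |
| 7 | 0.5183 | 1.2343 | | |
| 8 | 0.5112 | 1.2132 | | |
| 9 | 0.5065 | 1.1854 | | |

At $r=1.213$ the next step has $f_{10}(1/2)>0.013$. So $\theta_{10}=1/2$, and this value is infeasible. At $r=1.214$ we have $u_5>1.297$. This exceeds the level $\bar u<1.292$ above which, as Appendix A shows, the value is feasible.

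## VI. Conclusion

For one node with instantaneous, reliable transmissions of fixed cost, the optimal deterministic competitive ratio for long-run AoI plus transmission cost is $r^*=1.213\ldots$. The worst inputs are bursts followed by silences, and the optimal policy needs neither statistics nor a buffer. Against inputs fixed in advance, the optimal randomized ratio lies in $[18/17,\,1.18]$. Its exact value remains open, as does the question of whether a buffer helps a randomized policy.

## Appendix A: Proof of Lemma 2

Let $q(\theta)=\theta^2/x-g(\theta)$, so that
$$f_k(\theta)=q(\theta)-u_{k-1}-r\,b(D_{k-1}+\theta).$$
For fixed $\theta>0$, $q(\theta)$ decreases in $r$. Evaluating at the endpoints of $I$ gives, for all $r\in I$,
$$q(0.51)\le1.244,\qquad q(0.523)\ge1.281,\qquad q(0.566)\ge1.443.$$

Call step $k$ *tight* if $f_k(\theta_k)=0$. This holds whenever $\theta_k>1/2$. By Lemma 1(i), $f_k$ is strictly convex and tends to infinity. We have $f_1(0)<0$, and if step $k-1$ is tight, then $f_k(0)=1-\theta_{k-1}^2/x<0$. In these cases $f_k$ has a single positive root, and $\theta_k$ is the larger of that root and $1/2$. By induction, $\theta_k(r)$ is continuous at each $r$ where steps $1,\ldots,k-1$ are tight.

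*1) The first steps.* Solving $f_1=0$ gives $\theta_1^2=x(1+2x)/(1-x^2)$. Hence $\theta_1\in[0.564,0.566]$ and $u_1\in[1.263,1.268]$.

For $k\ge2$, the point $D_{k-1}+0.566$ lies in $[1.13,1.132]$ or is at least $1.63$. So $rb\le0.124$ at that point. As $1.443>1.302+0.124$, we get
$$u_{k-1}\le1.302\ \Longrightarrow\ \theta_k\le0.566. \tag{12}$$

Next, $f_2(0.51)\le1.244-1.263<0$. So $\theta_2\in(0.51,0.566]$ and $u_2\ge u_1+g(0.51)\ge1.24$. On $[1.584,1.642]$, which contains $D_2+0.51$, we have $b\ge0.064$. Thus $f_3(0.51)<0$ and $\theta_3>0.51$.

*2) Collapse.* Suppose $\theta_j=1/2$. Then $j\ge4$, and $u_j\le\sigma_j\le0.25/x<1.174$. Let $k>j$ and assume $u_{k-1}<1.174$. Since $D_{k-1}\ge2$, Lemma 1(iii) gives
$$f_k(0.523)\ge1.281-1.174-1.214/12>0.$$
Therefore $\theta_k\le0.523$ and $u_k-u_{k-1}\le g(0.523)<-0.003$. By induction, $u_k<1.174$ for all $k\ge j$, and both $u_k$ and $\sigma_k$ tend to $-\infty$. This proves (ii).

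*3) Survival.* Let $\tau=r-\sqrt{r^2-1}$, the smaller root of $g$, and let $\bar u=\tau^2/x=q(\tau)$. On $I$ we have $\tau>1/2$ and $\bar u<1.302$. At $r=1.214$ we have $\bar u<1.292$.

Suppose $\theta_1,\ldots,\theta_k>1/2$ and $u_k\ge\bar u$. Then $f_{k+1}(\tau)\le0$, so $\theta_{k+1}\ge\tau$. If $\theta_{k+1}\le1$, then $g(\theta_{k+1})\ge0$ and $u_{k+1}\ge\bar u$. If $\theta_{k+1}>1$, tightness gives $u_{k+1}\ge1/x-r>\bar u$. By induction, $r$ is feasible. If in fact $u_k>\bar u$, then by continuity all nearby values in $I$ are feasible too.

*4) The critical value.* At a limit of feasible values, every step is tight, by induction and continuity. So $\sigma_k>0$ for all $k$, and the limit is feasible by part 2. The feasible set is therefore closed. By Section V and part 3, it excludes $1.213$ and includes all values of $I$ sufficiently close to $1.214$. Its minimum $r^*$ exists and lies strictly between these endpoints. Every step at $r^*$ is tight, which proves (i).

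At $r^*$, minimality and part 3 give $u_k\le\bar u$ for all $k$. At an infeasible $r$, let $j$ be the first index with $\theta_j=1/2$. Part 3 gives $u_k<\bar u$ for $k<j$, and part 2 gives $u_k<1.174$ for $k\ge j$. In both cases (12) applies at every step. Together with part 1, this proves (iii). ∎

## Appendix B: Proof of Theorem 4

We use $g$ and $x$ with the value of $r$ in the theorem. Delete the packets generated after $t$. If the last remaining packet is generated at time $s$, append one at $t'=\max\{t,s+1\}$. The policy transmits at $t'$, since $\Theta<1$. Summing over its cycles,
$$J(t)\le\sum(1+T^2)=2rt'-\sum g(T).$$

Let $X_1,\ldots,X_n$ be the frame lengths. Add transmissions at $s$ and $t'$ to the optimal offline schedule. Each of its cycles is a union of frames and costs $2T+(T-1)^2$. Hence
$$\mathrm{OPT}(t)+3\ge2t'+\sum_j(X_j-1)_+^2.$$

Consider a frame of length $X$. Let $A$ and $\Theta'$ be the age and the threshold just after the decision at its start, so $A<\Theta'$. Define
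$$W=\big(g(\Theta')-g(A+X)\big)\mathbf 1\{\Theta'\le A+X\}=(A+X-\Theta')_+\,(A+X+\Theta'-2r).$$
Then $-\sum g(T)=\sum_jW_j-\sum g(\Theta)$, where the last sum runs over the thresholds of all cycles. A threshold is independent of the event that a cycle starts at the packet where it is drawn. Since $3r<4$, it suffices to prove
$$\mathbb E[g(\Theta)]\ge0\qquad\text{and}\qquad\mathbb E[W]\le r(X-1)_+^2\ \text{ for every frame.} \tag{13}$$

*1) Constant threshold.* Here $g(0.52)>0$. If $W>0$, then $X>2r-1.04>1$ and $W\le X(X+1.04-2r)$. Therefore
$$r(X-1)^2-W\ge xX^2-1.04X+r\ge0,$$
because $0.52^2\le xr$.

*2) Uniform threshold.* Let $\alpha=0.376$. Direct integration gives
$$\mathbb E[g(\Theta)]=3r\alpha-1-\tfrac73\alpha^2\in(0,\,0.0012),\qquad\mathbb E[g(\Theta)_+]<0.0587.$$
If $X\le2r-4\alpha=0.856$, then $W\le0$. Otherwise $X>2\alpha$, the indicator equals $1$, and
$$W=g(\Theta')+A^2+2(X-r)A+1+X^2-2rX. \tag{14}$$

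Let the frame start at time $v$, and count time $0$ as a transmission. Transmissions are at least $\alpha$ apart, so at most one lies in the window $(v-2\alpha,\,v-\alpha]$. If there is none, then $A<\alpha$.

Otherwise, condition on a transmission at $v-\alpha(1+p)$, where $p\in[0,1)$. With probability $1-p$, the threshold drawn there exceeds $\alpha(1+p)$, and then $A=\alpha(1+p)$. With probability $p$, the policy transmits again by time $v$, because a packet is generated at $v$. Then $A\le\alpha p$. The conditional mean of $A$ is thus at most $\alpha$, and that of $A^2$ is at most $\alpha^2(1+p-p^2)$. Hence
$$\mathbb E[A]\le\alpha,\qquad\mathbb E[A^2]\le\tfrac54\alpha^2<0.177.$$

For each possible value $a$ of $A$,
$$\mathbb E[g(\Theta');\,A=a]=\mathbb P(\text{transmission at }v-a)\;\mathbb E[g(\Theta);\,\Theta>a].$$
The probabilities on the right sum to at most $1$ over $a\in[0,\alpha)$, and likewise over $a\in[\alpha,2\alpha)$. So $\mathbb E[g(\Theta')]\le0.0012+0.0587<0.06$. By (14),
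$$\mathbb E[W]\le0.237+0.752(X-r)_++1+X^2-2rX.$$

For $0.856\le X\le r$ this is negative, since $1+X^2-2rX\le-0.287$ there. For $X\ge r$,
$$r(X-1)^2-\mathbb E[W]\ge0.18X^2-0.752X+0.83>0,$$
as the discriminant is negative. This proves (13). ∎

## Appendix C: Proof of Theorem 5

Build a random input from independent blocks of length $2$. The frame lengths in a block are $(\frac12,\frac32)$ or $(\frac12,\frac12,1)$, each with probability $\frac12$. An offline policy pays $4.5$ for the first kind by sending both packets. It pays $4$ for the second kind by skipping the middle packet. So $\Gamma_{\rm OFF}\le4.25/2$ almost surely.

Consider a frame of length $X$ that follows a frame of length $X'$. Any policy pays at least $X^2$ in it, plus an extra amount. The extra amount is $1+2X'w$ if the policy first transmits at offset $w<X$, and $2X'X$ if it does not transmit.

In every block after the first, the extra amount is at least $1$ in the first frame. It is also at least $1$ in the third frame, if there is one.

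For the second frame, condition on the past and on the policy's random choices. The length is still $\frac12$ or $\frac32$ with equal probability. Let $w$ be the offset at which the policy would transmit if no packet appeared. If $w<\frac12$, the extra amount is at least $1$. If $w\ge\frac12$, its expectation is at least $\frac12\cdot\frac12+\frac12\cdot\frac32=1$.

The squared frame lengths of a block have expected sum $2$. So these lower bounds have expected total at least $2+1+1+\frac12=4.5$ per block. They are uniformly bounded, so the reverse Fatou lemma gives $\mathbb E_\omega[\Gamma_\pi(\omega)]\ge4.5/2$. Therefore $CR_\pi\ge4.5/4.25=18/17$. ∎
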